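\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Nearly Optimal Regret for\\
Linear Bandits with Heavy-Tailed Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear bandits with finitely many arms whose payoffs have only a moment of order $1+\epsilon$, where $\epsilon\in(0,1]$. Xue, Wang, Wang and Zhang proved the regret bound $\widetilde O(d^{1/2}T^{1/(1+\epsilon)})$ by two separate arguments, one for central and one for raw moments, both resting on earlier lemmas about SupLinUCB. We obtain both bounds at once, with smaller logarithmic factors, from a scalar inequality, a determinant count and an induction in which the design is never random. The proof is self-contained, and no round has to be replayed. A brief addition recovers the theorems for the original algorithms. Separately, we prove the accompanying lower bound by a union bound, and show that the exponent $1/2$ of $d$ is optimal for every $\epsilon$ when polynomially many arms are allowed.
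\end{abstract}

\section{Introduction}

In a stochastic linear bandit, a learner uses side information to choose among $K$ arms. In round $t=1,\dots,T$ it sees vectors $x_{t,1},\dots,x_{t,K}\in\R^d$, picks an arm $a_t$, and observes the payoff $r_{t,a_t}$. The means are linear in an unknown $\theta_*$:
\[
\mu_{t,a}:=\E[r_{t,a}]=x_{t,a}^\top\theta_*,\qquad \norm{x_{t,a}}\le1,\quad\norm{\theta_*}\le1 .
\]
The regret is $R(T)=\sum_{t\le T}(\max_a\mu_{t,a}-\mu_{t,a_t})$. As usual for this problem, the feature vectors are arbitrary but fixed before play, and payoffs of different rounds are independent.

Fix $\epsilon\in(0,1]$, and let $p=1+\epsilon$ and $q=(1+\epsilon)/\epsilon$, so that $1/p+1/q=1$. Heavy-tailed payoffs are only assumed to satisfy, for all $t$ and $a$, one of the conditions
\begin{align}
\E|r_{t,a}-\mu_{t,a}|^p&\le v,\label{central}\\
\E|r_{t,a}|^p&\le v.\label{raw}
\end{align}
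Xue et al.~\cite{xue} proved that regret $\widetilde O(\sqrt d\,T^{1/p})$ is achievable in both cases. Their algorithm SupBMM handles \eqref{central} by playing each round several times and taking a median. Their algorithm SupBTC handles \eqref{raw} by truncation. The first analysis uses a Chebyshev-type lemma and the Azuma--Hoeffding inequality. The second uses a bias estimate, a variance estimate and Bernstein's inequality. Both then import a conditional independence lemma and an elimination lemma \cite[Lemmas 14 and 15]{auer}, and a bound on sums of widths \cite[Lemma 3]{chu}.

Our proof of the regret bound invokes none of these results. The contributions are the following.
\begin{itemize}
\item We prove one bound that implies both regret bounds of \cite{xue}, constants included (Theorem~\ref{thm:main}). Sections~\ref{sec:p1} and~\ref{sec:t1} contain the whole proof. A single pointwise inequality replaces the two concentration arguments. The analysis of adaptively chosen sample sets is replaced by an induction, based on the fact that \emph{a bandit instance with some rounds and arms removed is again a bandit instance}.
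\item We deduce the same bounds for SupBMM and SupBTC themselves (Theorem~\ref{thm:orig}).
\item We prove the $\Omega(d^{1/q}T^{1/p})$ lower bound without information theory. The same argument settles the exponent of $d$, which \cite{xue} left open (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

This section also records where our ingredients come from. We write $\norm{\cdot}_p$ for the $\ell_p$-norm and $\norm{\cdot}$ for the Euclidean norm.

\subsection{Bounded and Sub-Gaussian Payoffs}

Splitting the samples among stages of increasing accuracy is Auer's idea \cite{auer}. Chu et al.~\cite{chu} combined it with ridge regression in SupLinUCB. We keep their master algorithm and change its analysis. Li et al.~\cite{li} saved a logarithm by using the geometric growth of the stage sizes, as we do. A single stage resembles the selective sampler of Cesa-Bianchi et al.~\cite{bbq}, whose queries do not depend on labels. The determinant count is standard \cite{dani,abbasi,book}.

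The assumption that features are fixed before play is implicit in \cite{xue}, through Auer's independence lemma. It cannot be dropped: Jin~\cite{jin} shows that adaptively chosen features can force regret $\Omega(d^{3/4}\sqrt T)$ with $K=d$ and Gaussian noise.

\subsection{Heavy-Tailed Payoffs}

Bubeck et al.~\cite{bubeck} brought medians of means to multi-armed bandits, along with truncation at a level tuned to the confidence. Medina and Yang~\cite{medina} and Shao et al.~\cite{shao} treated linear bandits, the latter with regret $\widetilde O(dT^{1/p})$. Truncating the terms of the ridge prediction separately for each arm is due to Xue et al.~\cite{xue}, the work closest to ours. Tajdini et al.~\cite{tajdini} obtained $\widetilde O(\sqrt d(\log K)^{1/q}T^{1/p})$ by experimental design, but for an arm set that does not change with time.

Bounding the exponential of an influence function by a polynomial is Catoni's method \cite{catoni}. It is applied to plain sums in \cite{giulini} and to moments of order below two in \cite{chen}. We use the fact that it also covers hard truncation.

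Our lower bounds use the division into blocks of \cite{abe,xue}, the all-zero sample familiar from lower bounds for mean estimation \cite{devroye}, and nearly orthogonal features as in lower bounds for misspecified models \cite{du,weisz}.

\section{Algorithms}

A basic algorithm turns stored samples into confidence intervals, and a master algorithm decides what to play and what to store. Fix $\delta\in(0,1)$ and put
\[
L=\ln\frac{2KT\ln T}{\delta}.
\]
We assume $T\ge6$, so that $L\ge1$ and $\log_2(1+T)\le\ln^2T$. For $2\le T\le5$, the bounds of \cite{xue} exceed the trivial bound $2T$.

\subsection{Basic Algorithms}

Suppose the samples $(x_\tau,r_\tau)=(x_{\tau,a_\tau},r_{\tau,a_\tau})$ have been stored for $\tau\in\Psi\subseteq\{1,\dots,t-1\}$. Given a parameter $b>0$ and an arm with feature vector $x=x_{t,a}$, define
\begin{gather*}
A=I_d+\sum_{\tau\in\Psi}x_\tau x_\tau^\top,\qquad
\beta_\tau=x^\top A^{-1}x_\tau,\qquad
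c=\sqrt{x^\top A^{-1}x},\\
\alpha_t=b\,t^{1/p-1/2},\qquad w_{t,a}=(1+\alpha_t)\,c .
\end{gather*}
A basic algorithm returns an estimate $\hat r_{t,a}$ together with the width $w_{t,a}$. The width does not involve the payoffs. We call the algorithm \emph{valid} if
\[
\PP\{|\hat r_{t,a}-\mu_{t,a}|>w_{t,a}\}\le2e^{-L}
\]
whenever $(t,a)$ and the stored pairs $(\tau,a_\tau)$ are nonrandom. Our estimate is the truncated ridge prediction
\begin{equation}\label{trunc}
\hat r_{t,a}=\sum_{\tau\in\Psi}\beta_\tau r_\tau\,\one\{|\beta_\tau r_\tau|\le h\}.
\end{equation}

\begin{prop}\label{prop:main}
If $\E|r_{t,a}|^p\le\sigma^p$ for all $t,a$, where $\sigma>0$, then \eqref{trunc} is valid with $h=\sigma L^{-1/p}\norm{\beta}_p$ and $b=2\sigma L^{1/q}$.
\end{prop}

\begin{rem}
This covers both moment conditions. Under \eqref{raw}, take $\sigma=v^{1/p}$. Under \eqref{central}, take $\sigma=1+v^{1/p}$, by the triangle inequality and $|\mu_{t,a}|\le1$.
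\end{rem}

The two basic algorithms of \cite{xue} are needed only for Theorem~\ref{thm:orig}. BTC is \eqref{trunc} with $h=\norm\beta_p$. BMM draws $k=\lceil8L\rceil$ independent payoffs $r_\tau^1,\dots,r_\tau^k$ in each round, and returns the median over $j$ of $\sum_\tau\beta_\tau r_\tau^j$.

\begin{prop}\label{prop:orig}
Under \eqref{central}, BMM is valid with $b=b_1:=(12v)^{1/p}$. Under \eqref{raw}, BTC is valid with $b=b_2:=\frac23L+\sqrt{2Lv}+v$.
\end{prop}

\subsection{Master Algorithm}

We write the master algorithm of \cite{chu,xue} recursively. Each stage $s=1,2,\dots$ has its own store, initially empty. Every round starts at Stage~1 with all $K$ arms as candidates.

\begin{quote}
\textbf{Stage $s$}, on receiving round $t$ with candidate set $C_t$.
Run the basic algorithm on this stage's store, and put $U_a=\hat r_{t,a}+w_{t,a}$ for $a\in C_t$. Apply the first rule that fits.
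\begin{enumerate}
\item \emph{Exploit.} If all widths are at most $1/\sqrt T$, play an arm maximizing $U_a$ and discard the payoff.
\item \emph{Store.} If some width exceeds $2^{-s}$, play the first such arm and store the sample.
\item \emph{Pass.} Send the round to Stage $s+1$ with the candidates
$\{a\in C_t:U_a\ge\max_{a'\in C_t}U_{a'}-2^{1-s}\}$.
\end{enumerate}
\end{quote}
A stage with $2^{-s}\le1/\sqrt T$ never passes, so the recursion ends, and it always plays an arm of $C_t$. With BMM and BTC as basic algorithms, this is SupBMM and SupBTC. The bounds in Theorems~1 and~2 of \cite{xue} are
\begin{align*}
B_1&=120(1+b_1)\ln T\,\sqrt{2dL}\;T^{1/p}+5\sqrt{2TL},\\
B_2&=2\sqrt T+40\ln T\,\sqrt d\,\bigl(\sqrt T+b_2T^{1/p}\bigr).
\end{align*}

\begin{thm}\label{thm:main}
Suppose $\E|r_{t,a}|^p\le\sigma^p$ for all $t,a$, and use the basic algorithm of Proposition~\ref{prop:main}. With probability at least $1-\delta$,
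\begin{equation}\label{main}
R(T)\le20\sqrt{d\log_2(1+T)}\,\Bigl(\sqrt T+2\sigma L^{\frac{\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}}\Bigr).
\end{equation}
The right side is at most $B_1$ for $\sigma=1+v^{1/p}$, and at most $B_2$ for $\sigma=v^{1/p}$.
\end{thm}

\begin{rem}
One algorithm therefore attains both bounds, with a single pull per round. SupBMM instead needs $k$ pulls with unchanged features. As in \cite{xue}, its horizon $T$ counts pulls, so its master algorithm runs with horizon $\lfloor T/k\rfloor$.
\end{rem}

\begin{thm}[Theorems 1 and 2 of \cite{xue}]\label{thm:orig}
Under \eqref{central}, SupBMM has $R(T)\le B_1$ with probability at least $1-\delta$. Under \eqref{raw}, SupBTC has $R(T)\le B_2$ with probability at least $1-\delta$.
\end{thm}

\section{Lower Bound}

\begin{thm}\label{thm:lower}
Let $K\ge4$ and fix any algorithm. In each case below there is a problem satisfying \eqref{raw} with $v=1$ on which the stated bound holds.
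\begin{enumerate}
\item[(a)] If $d\ge K$ and $T\ge d^{1+q/2}$, then $\E[R(T)]\ge\frac1{16}d^{1/q}T^{1/p}$.
\item[(b)] If $d\ge16K^{2/q}\ln K$ and $T\ge K$, then $\E[R(T)]\ge\frac1{16}K^{1/q}T^{1/p}$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (a) has the rate of \cite[Theorem 3]{xue}, which is stated for the wider range $T\ge(2d)^{q/2}$. Our argument works for all $T\ge d$, but we guarantee $\norm{\theta_*}\le1$ only in the range given in (a).

We have not seen part (b) in the literature. For fixed $\epsilon$ and large $d$, the largest admissible $K$ is at most $d^{q/2}$ and gives $\Omega(\sqrt{d/\ln d}\;T^{1/p})$. Hence no bound that is polylogarithmic in $K$ can improve the power of $d$ in \eqref{main}.
\end{rem}

\section{Analysis}

\subsection{Proof of Proposition \ref{prop:main}}\label{sec:p1}

Let $z=A^{-1}x$, so that $x=Az=z+\sum_\tau\beta_\tau x_\tau$. Taking inner products with $z$ and with $\theta_*$ gives
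\[
c^2=\norm z^2+\norm\beta^2,\qquad
|\mu_{t,a}-M|=|z^\top\theta_*|\le c,\qquad\text{where }M=\sum_\tau\beta_\tau\E[r_\tau].
\]
By H\"older's inequality, $\norm\beta_p\le t^{1/p-1/2}\norm\beta\le t^{1/p-1/2}c$. So a basic algorithm is valid as soon as
\begin{equation}\label{enough}
\PP\{|\hat r_{t,a}-M|>b\norm\beta_p\}\le2e^{-L}.
\end{equation}
We may assume $\beta\ne0$, since otherwise $\hat r_{t,a}=M=0$.

The function $\psi(u)=u\,\one\{|u|\le1\}$ satisfies
\begin{equation}\label{scalar}
e^{\psi(u)}\le1+u+|u|^p\qquad(u\in\R).
\end{equation}
Indeed, for $|u|\le1$ we have $e^u\le1+u+u^2$ and $u^2\le|u|^p$. For $|u|>1$ the left side is $1$, and $u+|u|^p\ge0$. Since $\hat r_{t,a}/h=\sum_\tau\psi(\beta_\tau r_\tau/h)$, independence and $1+y\le e^y$ give
\[
\E\,e^{\hat r_{t,a}/h}
\le\exp\Bigl(\frac Mh+\frac{\sigma^p\norm\beta_p^p}{h^p}\Bigr)=e^{M/h+L}.
\]
By Markov's inequality, $\hat r_{t,a}-M$ exceeds $2hL=b\norm\beta_p$ with probability at most $e^{-L}$. Replacing each $r_\tau$ by $-r_\tau$ bounds the other tail, and \eqref{enough} follows.\qed

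\subsection{Proof of Theorem \ref{thm:main}}\label{sec:t1}

In the next lemma, $T\ge1$ and $L$ are arbitrary.

\begin{lem}\label{lem:master}
Let $N=(1+\alpha_T)^2d\log_2(1+T)$ and $\rho=2KTe^{-L}$. With a valid basic algorithm, the master algorithm has $R(T)\le20\sqrt{NT}$ with probability at least $1-\rho\ln T$.
\end{lem}

\begin{proof}
If $N>T$, use $R(T)\le2T$. Otherwise choose the integer $m\ge1$ with $2^{m-1}\le\sqrt{T/N}<2^m$. Since $N\ge1$, we have $m-1\le\ln T$ and $2/\sqrt T\le2^{3-m}$.

An \emph{instance} is a nonrandom subset of the rounds, each with a nonrandom, nonempty candidate set $C_t$. The gap of $a\in C_t$ is $\max_{a'\in C_t}\mu_{t,a'}-\mu_{t,a}$, and the regret on the instance is the sum of the gaps played. We prove the following for $s=m,m-1,\dots,1$.

\begin{quote}
\emph{Claim.} Start the recursion at Stage $s$ on an instance with $n$ rounds and all gaps at most $2^{3-s}$. Except with probability $(m-s)\rho$, the regret is at most $2^{3-m}n+8N(2^m-2^s)$.
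\end{quote}

For $s=m$ this is the hypothesis on the gaps. Let $s<m$. Widths do not involve payoffs, so the rule that Stage $s$ applies in each round is nonrandom, and so are the arms it stores. By validity and a union bound, except with probability $\rho$ all its values $U_a$ satisfy
\begin{equation}\label{good}
\mu_{t,a}\le U_a\le\mu_{t,a}+2w_{t,a}.
\end{equation}
Condition on the payoffs stored by Stage $s$, and suppose that they satisfy \eqref{good}.

\emph{Exploited rounds.} By \eqref{good}, each costs at most $2/\sqrt T\le2^{3-m}$.

\emph{Stored rounds.} Each has $c^2>y:=4^{-s}(1+\alpha_T)^{-2}$, and $y\le1$. Storing it multiplies $\det A$ by $1+c^2\ge2^y$. The determinant starts at $1$ and never exceeds $(1+T)^d$. So there are at most $4^sN$ such rounds, and together they cost at most $8N2^s$.

\emph{Passed rounds.} Here $2w_{t,a}\le2^{1-s}$. By \eqref{good}, a best arm is kept, and every kept arm has gap at most $2^{1-s}+2^{1-s}=2^{3-(s+1)}$. The conditioning has fixed the new candidate sets. It has not changed the law of the payoffs in the passed rounds, because it concerns a disjoint nonrandom set of rounds. Thus Stage $s+1$ faces an instance to which the claim applies. Except with probability $(m-s-1)\rho$, these rounds cost at most $2^{3-m}$ per round, plus $8N(2^m-2^{s+1})$ in total.

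Adding the three costs proves the claim. The original problem has gaps at most $2$, so the claim applies to it with $s=1$. With $u=2^m\sqrt{N/T}\in(1,2]$, it gives
\[
R(T)\le8(2^{-m}T+2^mN)=8(u^{-1}+u)\sqrt{NT}\le20\sqrt{NT}.\qedhere
\]
\end{proof}

For our choice of $L$ we have $\rho\ln T=\delta$. Also $(1+\alpha_T)\sqrt T=\sqrt T+bT^{1/p}$. So Proposition~\ref{prop:main} and Lemma~\ref{lem:master} give \eqref{main}.

It remains to compare constants, using $\log_2(1+T)\le\ln^2T$, $L\ge1$ and $1/q\le1/2$. For $\sigma=1+v^{1/p}$, the right side of \eqref{main} is at most $60\sigma\ln T\sqrt{dL}\,T^{1/p}\le B_1$. For $\sigma=v^{1/p}$, it is at most $B_2$ because $\sigma L^{1/q}=v(L/v)^{1/q}\le\max\{v,\sqrt{Lv}\}\le b_2$.\qed

\subsection{Proof of Proposition \ref{prop:orig}}

In both cases we check \eqref{enough}, with $\beta\neq0$.

\emph{BMM.} We reprove an inequality of von Bahr and Esseen \cite{vbe}. The function $\phi(y)=\operatorname{sgn}(y)|y|^\epsilon$ satisfies $|\phi(y+u)-\phi(y)|\le2|u|^\epsilon$. Integrating in $u$ gives
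\[
|y+u|^p\le|y|^p+p\,\phi(y)u+2|u|^p.
\]
Add the independent centered terms $\beta_\tau(r^j_\tau-\E r^j_\tau)$ one at a time. The middle term always has mean zero, so $\E|\sum_\tau\beta_\tau r_\tau^j-M|^p\le2v\norm\beta_p^p$. By Markov's inequality, each of the $k$ independent sums misses $M$ by more than $b_1\norm\beta_p$ with probability at most $1/6$. If the median misses by that much, so do at least half of the sums. This has probability at most $2^k6^{-k/2}\le e^{-k/8}\le e^{-L}$.

\emph{BTC.} The inequality $e^y\le1+y+y^2$ holds for $|y|\le3/2$. So for $1\le\lambda\le3/2$, the proof of \eqref{scalar} gives $e^{\lambda\psi(u)}\le1+\lambda u+\lambda^2|u|^p$. With $h=\norm\beta_p$ this yields $\E\,e^{\pm\lambda(\hat r_{t,a}-M)/h}\le e^{\lambda^2v}$, and hence \eqref{enough} for every $b\ge L/\lambda+\lambda v$. The value $b_2$ qualifies: take $\lambda=1$ if $v\ge L$, and $\lambda=3/2$ otherwise.\qed

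\subsection{Proof of Theorem \ref{thm:orig}}

For SupBTC, Proposition~\ref{prop:orig} and Lemma~\ref{lem:master} give $R(T)\le20\ln T\sqrt d\,(\sqrt T+b_2T^{1/p})\le B_2$.

For SupBMM, apply the lemma with horizon $T_0=\lfloor T/k\rfloor$ and the same $L$, unless $T_0=0$. The failure probability is still at most $\delta$. Each round counts $k$ times, and the leftover pulls cost at most $2\min\{k,T\}\le2\sqrt{kT}$. Since $kT_0^{1/p}\le\sqrt k\,T^{1/p}$ and $k\le9L$,
\[
R(T)\le60(1+b_1)\ln T\,\sqrt{dL}\;T^{1/p}+6\sqrt{TL}.
\]
This is at most $B_1$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lem}\label{lem:silent}
Let $J$ be uniform on $\{1,\dots,K\}$ and hidden from the learner. Suppose that for every fixed round and arm, the payoff is nonzero with probability at most $\pi$, averaged over $J$. Then $\PP\{a_n=J\}\le1/K+(n-1)\pi$.
\end{lem}

\begin{proof}
Fix the learner's internal randomness, and let $\bar a_1,\bar a_2,\dots$ be the arms it plays when it observes only zeros. If $a_n=J$, then either $\bar a_n=J$, or $r_{\tau,\bar a_\tau}\ne0$ for some $\tau<n$. Take a union bound.
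\end{proof}

In both parts it suffices to bound the regret averaged over a random $\theta_*$.

(a) Split the rounds into $G=\lfloor d/K\rfloor\ge d/(2K)$ consecutive blocks of length at most $\lceil T/G\rceil$. Give each block its own $K$ standard basis vectors as features. In each block, independently, choose a good arm uniformly. Let $\theta_*$ equal $\Delta=\frac14(d/T)^{1/q}$ on the good coordinates and $0$ elsewhere. Then $\norm{\theta_*}^2\le d\Delta^2\le1$.

A good arm pays $(T/d)^{1/p}$ with probability $d/(4T)$, and all other payoffs are $0$. Its mean is $\Delta$ and its $p$-th moment is $1/4$. Given the earlier blocks, Lemma~\ref{lem:silent} applies within a block, with $\pi=d/(4KT)$ and $n-1\le2KT/d$. So each round misses the good arm with probability at least $1-\frac14-\frac12=\frac14$. Hence $\E[R(T)]\ge T\Delta/4=\frac1{16}d^{1/q}T^{1/p}$.

(b) Let $\kappa=\frac12K^{-1/q}$, and draw $x_1,\dots,x_K$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's bound for sums of random signs, a given pair of distinct arms has $|x_a^\top x_{a'}|>\kappa$ with probability at most $2e^{-d\kappa^2/2}\le2/K^2$. There are fewer than $K^2/2$ pairs, so we can fix vectors for which no pair does. Use them in every round, and let $\theta_*=\Delta x_J$ with $\Delta=(K/(4T))^{1/q}\le1$.

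An arm with mean $\mu$ pays $\mu/|\mu|^q$ with probability $|\mu|^q$, and pays $0$ otherwise. Its $p$-th moment is at most $1$, because $p+q=pq$. Lemma~\ref{lem:silent} applies with $\pi=\Delta^q(1/K+\kappa^q)\le1/(2T)$. So each round misses $J$ with probability at least $1/4$, and a miss costs at least $\Delta/2$. Hence $\E[R(T)]\ge T\Delta/8\ge\frac1{16}K^{1/q}T^{1/p}$.\qed

\section{Conclusion and Future Work}

The regret bound $\widetilde O(\sqrt d\,T^{1/(1+\epsilon)})$ follows, under either moment condition, from inequality \eqref{scalar} and the induction in Lemma~\ref{lem:master}. Its power of $d$ is optimal when $K$ may be polynomial in $d$. The algorithm still uses Auer's stages, and we do not know whether they can be avoided. It also remains to find the exact dependence on $K$ below the range used in the remark after Theorem~\ref{thm:lower}.

\begin{thebibliography}{99}\small

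\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NIPS}, 2011.

\bibitem{abe} N.~Abe, A.~Biermann and P.~Long. Reinforcement learning with immediate rewards and linear hypotheses. \emph{Algorithmica} 37, 2003.

\bibitem{auer} P.~Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR} 3, 2002.

\bibitem{vbe} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem{bubeck} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 2012.

\bibitem{giulini} O.~Catoni and I.~Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

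\bibitem{bbq} N.~Cesa-Bianchi, C.~Gentile and F.~Orabona. Robust bounds for classification via selective sampling. \emph{ICML}, 2009.

\bibitem{chen} P.~Chen, X.~Jin, X.~Li and L.~Xu. A generalized Catoni's M-estimator under finite $\alpha$-th moment assumption with $\alpha\in(1,2)$. arXiv:2010.05008, 2020.

\bibitem{chu} W.~Chu, L.~Li, L.~Reyzin and R.~Schapire. Contextual bandits with linear payoff functions. \emph{AISTATS}, 2011.

\bibitem{dani} V.~Dani, T.~Hayes and S.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.

\bibitem{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~Oliveira. Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44, 2016.

\bibitem{du} S.~Du, S.~Kakade, R.~Wang and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.

\bibitem{jin} T.~Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

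\bibitem{book} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}, Chapter 19. Cambridge University Press, 2020.

\bibitem{weisz} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem{li} Y.~Li, Y.~Wang and Y.~Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. \emph{COLT}, 2019.

\bibitem{medina} A.~M.~Medina and S.~Yang. No-regret algorithms for heavy-tailed linear bandits. \emph{ICML}, 2016.

\bibitem{shao} H.~Shao, X.~Yu, I.~King and M.~Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. \emph{NeurIPS}, 2018.

\bibitem{tajdini} A.~Tajdini, J.~Scarlett and K.~Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.

\bibitem{xue} B.~Xue, G.~Wang, Y.~Wang and L.~Zhang. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. \emph{IJCAI}, 2020. arXiv:2004.13465.

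\end{thebibliography}
\end{document}
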